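# A Short Proof of the log(M)-Shift for Portfolios in Noisy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A portfolio runs several solvers on one noisy objective function and uses additional evaluations to decide which of them to follow. Cauwet, Liu, Rozière and Teytaud showed that a portfolio of $M$ solvers, compared with a lag, nearly matches its best solver with about $M$ times as many evaluations.

We give a shorter proof, based on one inequality: the mean squared gap of the selected solver is at most $2M$ divided by the number of resamplings. The bound in probability and the almost sure bound follow together, and the failure probability is halved. The same inequality handles polynomial convergence rates directly. We also recover the guarantee for unequal budgets.

## 1 Introduction

In noisy optimization, a solver seeks the minimum of the expectation of a function which it can only sample. Algorithm Selection (AS) is the task of deciding which of several solvers to trust. Under noise, this decision itself costs evaluations.

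This paper gives a simpler proof of the main theorem of Cauwet, Liu, Rozière and Teytaud [4, Theorem 1], known as the $\log(M)$-shift, and of its consequences. The algorithms and the theorem are theirs, and build on [5]. Our proofs rely on no cited result.

### 1.1 Noisy optimization

For many solvers, such as Fabian's finite difference method [7], the regret decays as a power of the number of evaluations. Performance is therefore read on a log-log plot. Multiplying the number of evaluations by $M$ moves the curve horizontally by $\log(M)$ and preserves its slope.

### 1.2 Algorithm selection

We refer to [8] for a survey of AS, and to [1, 6] for recent work on switching between optimizers and on splitting a budget among them.

**Comparing with a lag.** The portfolios of [4, 5] rank old recommendations, which are cheaper to tell apart, and then follow the current recommendation of the winner. The proof in [4] applies Chebyshev's inequality to each of the $M$ estimates and takes a union bound. On the event that all estimates are accurate, a chain of inequalities controls the winner. A second step invokes the Borel–Cantelli lemma. For polynomial rates, a separate proposition [4, Proposition 1] verifies the hypothesis of the theorem, using a separation constant and three cases. We know of no later simplification.

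**Bandit literature.** Comparing the empirically best option with a truly best one is standard; see for instance the proof of [3, Proposition 1].

**Ranges of random variables.** Bounding a range by a sum of squares is also classical. It yields the bound of Arnold and Groeneveld [2] on the expected range of dependent variables; see [9, Eq. (1.4)].

Our contribution is to combine these two standard ideas so that the analysis concerns one random variable, the gap of the selected solver. This removes (i) the $M$ accuracy events, their union bound and the chain of inequalities; (ii) the separate almost sure step; (iii) the auxiliary proposition and its separation constant. As in [4], the only information used about the noise is its variance.

### 1.3 Outline of this paper

Section 2 contains the setting and the proofs. The whole proof of the main theorem consists of Lemma 1 and the few lines after Theorem 1. Section 3 gives a summary.

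## 2 Algorithms and analysis

Sections 2.1–2.3 recall the framework of [4]. Section 2.4 proves the guarantees.

### 2.1 Notations

Let $\mathbb N^*=\{1,2,\dots\}$. A call to the objective function at $x\in\mathcal D$ returns $f(x)=f(x,\omega)$, with a fresh independent $\omega$. We write $F(x)=\mathbb E_\omega f(x,\omega)$, and $x^*$ is a minimizer of $F$. The average of $s$ calls at $x$ is $\hat{\mathbb E}_s[f(x)]$.

### 2.2 Definitions and criteria

**Simple regret.** There are $M\ge2$ solvers. After $m$ evaluations of its own, solver $i$ recommends the point $\tilde x_{i,m}$. Its simple regret, the solvers' regret and its gap are

$$
SR_{i,m}=F(\tilde x_{i,m})-F(x^*),\qquad
SR^{Solvers}_m=\min_j SR_{j,m},\qquad
\Delta_{i,m}=SR_{i,m}-SR^{Solvers}_m .
$$

**Definition 1 (Schedule).** A schedule consists of non-decreasing sequences $(r_n)$ and $(s_n)$ in $\mathbb N^*$, and of a non-decreasing map $\mathrm{LAG}:\mathbb N^*\to\mathbb N^*$ with $\mathrm{LAG}(m)\le m$. We put $\ell_n=\mathrm{LAG}(r_n)$ and require $\ell_n\to\infty$.

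The last requirement is implicit in [4], whose proof takes $\ell_n$ large. The theorem is false without it (Example 1).

### 2.3 Portfolio algorithms

At their $n$-th comparison, both portfolios spend $Ms_n$ fresh evaluations and select

$$
I_n\in\operatorname*{argmin}_{1\le i\le M}\ \hat{\mathbb E}_{s_n}[f(\tilde x_{i,\ell_n})],
$$

with any rule for ties. They then recommend $\tilde x_{I_n,r_n}$, whose regret is $SR^{Selection}_{r_n}=SR_{I_n,r_n}$. Let $e_n$ be the total number of evaluations spent when this recommendation is made.

**Uniform budget: NOPA.** In the Noisy Optimization Portfolio Algorithm, every solver is brought to $r_n$ evaluations before the $n$-th comparison.

**Unequal budget: INOPA.** In Improved NOPA, every solver with fewer than $\ell_n$ evaluations is brought to $\ell_n$ before the $n$-th comparison. Solver $I_n$ alone then continues, through $r_n$ and up to $r_{n+1}$ evaluations.

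As in the theorems of [4], the solvers share no information and do not see the comparisons. Their trajectories $(\tilde x_{i,m})_{i,m}$ can thus be drawn in advance, independently of the noise in the comparisons. We write $\mathbb P_T$ and $\mathbb E_T$ for probability and expectation given the trajectories.

### 2.4 Theoretical analysis

We prove the basic inequality in Section 2.4.1, and apply it to NOPA in Section 2.4.2 and to INOPA in Section 2.4.3. Section 2.4.4 justifies the form of the statements and is not used in the proofs.

#### 2.4.1 Preliminary

The hypothesis of [4] says that, late enough in the run, a solver which is close to the best stays close to it.

**Definition 2 (Property $P_{as}$).** A positive sequence $(\epsilon_m)$ satisfies $P_{as}$ if, almost surely, there is an $m_0$ such that for every solver $i$ and all $m'\ge m\ge m_0$,

$$
\Delta_{i,m}<2\epsilon_m\implies\Delta_{i,m'}<2\epsilon_{m'} .
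$$

In [4] each solver has its own threshold, and $m_0$ is their maximum. We take the least possible $m_0$, and let $n_0$ be the first $n$ with $\ell_n\ge m_0$. Both are determined by the trajectories.

Let $D_n=\Delta_{I_n,\ell_n}$ be the gap of the selected solver at the lagged index.

**Lemma 1 (Mean squared gap).** *If $\operatorname{Var}f(x)\le1$ for all $x\in\mathcal D$, then $\mathbb E_T[D_n^2]\le 2M/s_n$ for all $n$.*

*Proof.* The errors $Z_i=\hat{\mathbb E}_{s_n}[f(\tilde x_{i,\ell_n})]-F(\tilde x_{i,\ell_n})$ satisfy $\mathbb E_T[Z_i^2]\le1/s_n$. Take $j$ with $\Delta_{j,\ell_n}=0$. The empirical mean of $I_n$ is at most that of $j$, so $0\le D_n\le Z_j-Z_{I_n}$. Hence

$$
D_n^2\le (Z_j-Z_{I_n})^2\le 2\sum_{i=1}^M Z_i^2 ,
$$

by $(a-b)^2\le 2a^2+2b^2$ if $I_n\ne j$, and trivially otherwise. Apply $\mathbb E_T$. ∎

#### 2.4.2 The log(M)-shift for NOPA

**Theorem 1 ($\log(M)$-shift).** *Assume that $\operatorname{Var}f(x)\le1$ for all $x\in\mathcal D$, and that $(\epsilon_m)$ satisfies $P_{as}$. Put $p_n=M/(s_n\epsilon_{\ell_n}^2)$. For every $n\ge n_0$, NOPA satisfies*

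$$
SR^{Selection}_{r_n}<SR^{Solvers}_{r_n}+2\epsilon_{r_n}\tag{1}
$$

*with $\mathbb P_T$-probability at least $1-p_n/2$, after $e_n=M\big(r_n+\sum_{k\le n}s_k\big)$ evaluations.*

*If moreover $\sum_n p_n<\infty$, then almost surely Eq. (1) holds for all large $n$.*

*Proof.* The value of $e_n$ is immediate from the definition of NOPA. Let $n\ge n_0$. By $P_{as}$, Eq. (1) can fail only if $D_n\ge2\epsilon_{\ell_n}$, so the indicator of its failure is at most $D_n^2/(4\epsilon_{\ell_n}^2)$. By Lemma 1, for any set $A$ of indices $n\ge n_0$,

$$
\mathbb E_T\big[\#\{n\in A:\text{ Eq. (1) fails at }n\}\big]\le\frac12\sum_{n\in A}p_n .
$$

Taking $A=\{n\}$ gives the first claim. Taking $A=\{n_0,n_0+1,\dots\}$ gives the second, since a count with finite expectation is almost surely finite. ∎

**Remark 1.** The bound in [4] is $1-p_n$. There too, $n_0$ comes from $P_{as}$ and so depends on the trajectories; the notation $\mathbb P_T$ makes this explicit. If $m_0$ is bounded by a constant, then averaging over the trajectories gives the bound under $\mathbb P$, from a deterministic index on. In general no such index exists (Example 2).

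For polynomial rates, Lemma 1 applies directly, and there is no need to verify $P_{as}$.

**Application 1 (Polynomial rates).** *Assume that $\operatorname{Var}f(x)\le1$ for all $x\in\mathcal D$, and that almost surely $SR_{i,m}=(1+o(1))\,C_i/m^{\alpha_i}$ for each $i$, with $C_i>0$. Define*

$$
\alpha^*=\max_i\alpha_i,\qquad C^*=\min_{i:\,\alpha_i=\alpha^*}C_i,\qquad S^*=\{i:\alpha_i=\alpha^*,\ C_i=C^*\}.
$$

*Suppose that $\sum_n\ell_n^{2\alpha^*}/s_n<\infty$ and $\sum_{k\le n}s_k=o(r_n)$. Then NOPA has $e_n=(1+o(1))Mr_n$, and almost surely:*

1. *$I_n\in S^*$ for all large $n$, so that $SR^{Selection}_{r_n}\le\max_{i\in S^*}SR_{i,r_n}$;*
2. *for every $C>0$, Eq. (1) holds with $\epsilon_m=C/m^{\alpha^*}$ for all large $n$;*
3. *$\log(SR^{Selection}_{r_n})/\log(e_n)\to-\alpha^*$.*

*Proof.* By Lemma 1, $\sum_n(\ell_n^{\alpha^*}D_n)^2$ has finite expectation, so $\ell_n^{\alpha^*}D_n\to0$ almost surely. Since $m^{\alpha^*}SR^{Solvers}_m\to C^*$, the sequence $m^{\alpha^*}\Delta_{i,m}$ has a limit in $[0,\infty]$, and this limit is zero exactly when $i\in S^*$. Each solver outside $S^*$ is therefore selected only finitely often. This gives points 1 and 2, as well as $SR^{Selection}_{r_n}=(1+o(1))\,C^*/r_n^{\alpha^*}$. Point 3 follows because $r_n\le e_n\le(1+o(1))Mr_n$. ∎

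#### 2.4.3 The log(M′)-shift for INOPA

For unequal budgets [4, Theorem 2], it remains only to count evaluations.

**Theorem 2 ($\log(M')$-shift).** *Under the assumptions of Theorem 1, let $S$ be the set of solvers $i$ with $\Delta_{i,m}<2\epsilon_m$ for all large $m$, and let $M'=|S|$. For every $n\ge n_0$, INOPA satisfies Eq. (1) with $\mathbb P_T$-probability at least $1-p_n/2$.*

*If $\sum_np_n<\infty$, then almost surely, for all large $n$, Eq. (1) holds and*

$$
e_n\le M'r_n+(M-M')\ell_n+M\sum_{k\le n}s_k .\tag{2}
$$

*If also $\mathrm{LAG}(m)=o(m)$ and $\sum_{k\le n}s_k=o(r_n)$, the right-hand side is $(1+o(1))M'r_n$.*

**Remark 2.** The count in Eq. (2) is an upper bound, as in the proof given in [4]. The statement in [4] also attaches this count to the first claim, without assuming $\sum_n p_n<\infty$. That clause is false (Example 3).

*Proof.* INOPA makes the same selections as NOPA, so Theorem 1 gives both claims about Eq. (1). By $P_{as}$, Eq. (1) at an index $n\ge n_0$ implies $I_n\in S$. Thus, if $\sum_n p_n<\infty$, there is almost surely a $K$ with $I_n\in S$ for all $n\ge K$. In particular, $M'\ge1$.

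At the $n$-th recommendation, a solver in $S$ has spent at most $r_n$ evaluations. Any other solver has spent at most $\max(\ell_n,r_K)$, which equals $\ell_n$ for large $n$. Adding the comparisons gives Eq. (2). The last claim follows from $\ell_n=o(r_n)$. ∎

**Application 2 (Polynomial rates).** *Under the assumptions of Application 1, with $\mathrm{LAG}(m)=o(m)$, INOPA almost surely satisfies points 1–3, and $e_n\le(1+o(1))\,|S^*|\,r_n$.*

*Proof.* The proof of Application 1 applies unchanged. By point 1, the count above holds with $S^*$ in place of $S$. ∎

#### 2.4.4 The conditions are necessary

In the following examples, $\mathcal D=[0,2]$, $F(x)=x$, $M=2$ and $\epsilon_m=1/2$, so that $p_n=8/s_n$. Solver 1 always recommends $1$. Solver 2 recommends $2$ for $m<\tau$ and $0$ for $m\ge\tau$, where $\tau$ is finite. The gaps are $(0,1)$ before $\tau$ and $(1,0)$ from $\tau$ on. Hence $P_{as}$ holds and $S=\{2\}$.

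**Example 1 (The lagged index must grow).** Take no noise, $\tau=2$, $r_n=n$, $s_n=n^2$ and $\mathrm{LAG}\equiv1$. Solver 1 is always selected. So Eq. (1) fails for every $n\ge2$, although $\sum_np_n<\infty$.

**Example 2 ($n_0$ must depend on the trajectories).** Take no noise, $r_n=n+1$, $s_n=n^3$ and $\mathrm{LAG}(m)=\max(1,m-1)$. Let $\mathbb P(\tau=n+1)=1/(n(n+1))$ for $n\ge1$. Eq. (1) fails at $n$ exactly when $\tau=n+1$. Its unconditional failure probability therefore exceeds $p_n=8/n^3$ for all large $n$.

**Example 3 (Eq. (2) requires summability).** Take additive standard Gaussian noise, $\tau=1$, $r_n=n^2$, $s_n=16$ and $\mathrm{LAG}(m)=\lceil\sqrt m\,\rceil$. The selections are independent and identically distributed, and each solver has a positive probability of winning. With probability tending to $1$, both solvers are selected at some comparison in $[3n/4,n]$. In that case INOPA has $e_n\ge2(3n/4)^2=9n^2/8$, while the right-hand side of Eq. (2) is $n^2+33n$. So the probability of Eq. (2) tends to $0$, although $1-p_n=1/2$.

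## 3 Conclusion

The $\log(M)$-shift follows from the inequality $\mathbb E_T[D_n^2]\le2M/s_n$. Together with $P_{as}$, it bounds the expected number of failures over any set of late comparisons, which gives both parts of the theorem. The inequality involves no accuracy threshold, so it also identifies the optimal solvers under polynomial rates without a separation constant. The $\log(M')$-shift then follows by counting evaluations.
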